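# How Much Can Confidence Sets Shrink for Distributions Equivalent under an Arbitrary Group?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner samples from $K$ distributions, each the image of one unknown distribution under an unknown element of a known group $G$. We determine, up to universal constants, the smallest radius of a valid confidence set. The result covers every permutation group of an alphabet of size $d$, and every compact group of orthogonal transformations in $d$-dimensional Gaussian and density models. With $n$ observations per distribution, the radius is of order
$$\sqrt{\frac{d}{nK}}+\sqrt{\frac{\kappa(G)+\log(1/\delta)}{n}},$$
where $\kappa(G)$ is an invariant that we call the alignment dimension. It is of order $\min(d,\log|G|)$ for a transitive permutation group, and we compute it in many other cases. The key step is a geometric theorem: the entropy of a single orbit at a single scale bounds the doubling dimension of all orbits at all scales, with no logarithmic loss. For transitive or irreducible groups with $\kappa(G)$ at most a small multiple of $d$, we also show that $\kappa(G)$ is the threshold at which the common distribution can be learned as quickly as if the transformations were known.

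## 1 Introduction

Maillard and Talebi [1] study distributions $(p_k)_{k\le K}$ that are unknown permutations of a common distribution $q$. They prove that once each sample is large enough to separate the masses of $q$, the samples can be pooled, and confidence intervals shrink by a factor of about $\sqrt K$. They observe that the same notion of equivalence makes sense for other families of deformations, and they propose rotations as a direction for future work.

In many applications the deformations are indeed not arbitrary. An unknown wind translates a next-state distribution. Renaming the vertices of a network permutes its edges in a restricted way. A molecule is observed in an unknown orientation. This raises a general question: **for a given group $G$, how much does equivalence help, without any separation assumption on $q$?**

Neither the order nor the dimension of $G$ gives the answer. We show that one number $\kappa(G)$ does, for finite and continuous groups alike. The common distribution costs $d$ degrees of freedom, shared among all samples, and each unknown transformation costs $\kappa(G)$ more. All constants are independent of the group. Our results concern worst-case statistical limits, and the procedure that attains them is not computationally efficient.

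**Related work: Estimation under group actions.** Equivalence of transition distributions was used for reinforcement learning in [2]. With Gaussian noise, estimating the common signal is known as orbit recovery. For general groups it is understood through invariant polynomials, when the dimension is fixed and the noise is large [3].

Dimension-dependent rates have been obtained for particular actions: cyclic shifts [4], continuous shifts [5], and row permutations [6]. The closest of these works is by Romanov, Bendory and Ordentlich [4]. They locate a sharp transition at signal-to-noise ratio $2\log d$ for cyclic shifts of a random signal, and discuss extensions to other finite groups. Exact recovery of labels in a finite group with an unknown template is studied in [7]. We know of no earlier matching bounds that hold for all groups.

Le Cam [8] and Birgé [9] showed that rates of estimation are governed by local entropy, so the real task is to compute the local entropy of orbits. Global quantities of this kind appear in the theory of random Fourier series and Sidon sets [10, 11]. In particular, for abelian groups, Rodríguez-Piazza identified the largest Gaussian width of an orbit (see [12, Theorem 3.4]). His argument uses a probability density with large Fourier coefficients, which is an abelian precursor of our Definition 2. A width bound alone gives only a radius of order $n^{-1/4}$. The optimal radius requires control at every scale, which Theorem 3 provides.

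**Outline and contribution.** Section 2 introduces the models and the alignment dimension. Section 3 builds the confidence sets. Section 4 states the results:

- the optimal radius (Theorem 1);
- a formula for $\kappa$ for all permutation groups (Theorem 2);
- the geometric theorem behind both (Theorem 3);
- the threshold for learning the common distribution (Theorem 4).

Proofs are in the appendices.

## 2 Setup and Notations: Equivalence under a Group

Throughout, $G\neq\{I\}$ is a compact subgroup of $O(d)$ with Haar probability measure $\mu$, and $|\cdot|$ is the Euclidean norm. For a probability measure $\nu$ on $G$ we write $\mathrm{KL}(\nu)=\mathrm{KL}(\nu\|\mu)$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants.

We consider three families $(P_\theta)_{\theta\in\Theta}$, each indexed by a closed $G$-invariant set $\Theta\subset\mathbb R^d$.

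- **Discrete model.** $G$ is a permutation group of $\mathcal X=\{1,\dots,d\}$, $\Theta=\{\theta\ge0:|\theta|=1\}$, and $P_\theta(x)=\theta(x)^2$. This covers all distributions on $\mathcal X$.
- **Density model.** $G$ is induced by measure-preserving maps of a probability space $(\mathcal X,\lambda)$. We identify $\mathbb R^d$ with an invariant subspace of $L^2(\lambda)$ that consists of bounded functions and contains the constants. Then $\Theta=\{\theta\ge0:|\theta|=1\}$ and $P_\theta=\theta^2\lambda$. Band-limited densities on a sphere are an example.
- **Gaussian model.** $G$ is arbitrary, $\Theta=\mathbb R^d$, and $P_\theta=\mathcal N(\theta,I)$.

In the first two models $|\theta-\theta'|$ is the Hellinger distance, and $\|P_\theta-P_{\theta'}\|_1\le2|\theta-\theta'|$.

**Definition 1 ($G$-equivalent family).** The distributions $(P_{\theta_k})_{k\le K}$ are *$G$-equivalent* if $\theta_k=g_k\theta$ for some $\theta\in\Theta$ and $g_1,\dots,g_K\in G$.

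The *canonical parameter* $\theta$ is defined only up to $G$, so we measure errors on it by $\rho(\theta,\theta')=\min_g|g\theta-\theta'|$. The setting of [1] is the discrete model with $G=S_d$.

**Confidence sets and their radius.** The learner observes independent samples $(X_{k,i})_{i\le n_k}$ from $P_{\theta_k}$, with $n_k\ge2$. Put $N=\sum_kn_k$. The *optimal radius* $r_k(\delta)$ is the infimum of those $r$ for which some estimator, using all samples, satisfies
$$\mathbb P\big(|\hat\theta_k-\theta_k|>r\big)\le\delta\quad\text{for every $G$-equivalent family.}$$
Lower bounds on $r_k$ apply to confidence sets of any shape. Indeed, if for every family a set covers $\theta_k$ with probability $1-\delta$ and has diameter at most $r$ with probability $1-\delta$, then $r\ge r_k(2\delta)$.

**Definition 2 (Alignment dimension).** Let $W\subset\mathbb R^d$ be an invariant subspace and $\nu$ a probability measure on $G$. The pair $(W,\nu)$ is *admissible* if $\int\langle gw,w\rangle\,d\nu(g)\ge|w|^2/2$ for all $w\in W$. We set
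$$\kappa=\kappa(G)=\inf\big\{\operatorname{codim}W+\mathrm{KL}(\nu):(W,\nu)\text{ admissible}\big\}.$$

Thus one may either give up on a direction, at unit cost, or pay for enough information about $g$ to align it coarsely. We always have $1/8\le\kappa\le d$ (Appendix A).

**Warming-up: two natural guesses.** A union bound suggests that an unknown transformation costs $\log|G|$. This can be far too large: the rotations of the plane by multiples of $2\pi/M$ cost $O(1)$ for every $M$.

Parameter counting suggests $\dim G$ instead. This can be far too small. Time shifts form a one-dimensional group, yet they cost order $m$ on signals with frequencies $1,2,4,\dots,2^{m-1}$. On signals with frequencies $1,2,\dots,m$, the same group costs only order $\log m$.

## 3 Building Confidence Sets Exploiting Group Equivalence

The procedure first estimates the canonical parameter from all samples, and then aligns each sample to it. Both stages use Birgé's tournament [9], with a score taken from Baraud and Birgé [13].

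**Doubling exponent.** For a subset $M$ of a Euclidean space, we write $\mathrm{dbl}(M)\le D$ if, for all $r>0$, every ball of radius $r$ contains at most $e^D$ points of $M$ at mutual distances at least $r/2$. Iterating maximal separated sets gives, for each integer $j\ge1$:
$$\text{the part of $M$ in a ball of radius $r$ is covered by $e^{jD}$ balls of radius }2^{-j}r.\tag{1}$$

**Comparing two candidates.** For $a,b\in\Theta$, define the score
$$T_{a,b}(x)=\frac{b(x)-a(x)}{b(x)+a(x)}\qquad\text{or}\qquad T_{a,b}(x)=\frac12\Big\langle b-a,\;x-\frac{a+b}2\Big\rangle .$$
The first formula is for the discrete and density models, with $0/0=0$. The second is for the Gaussian model.

> **Algorithm 1: Tournament**
>
> *Input:* samples of sizes $(n_j)_{j\in J}$, a closed set $M\subset\Theta^J$, a number $D\ge1$.
>
> 1. Put $\|a\|^2=\sum_{j\in J}n_j|a_j|^2$. Fix a maximal $\sqrt D$-separated subset $M'$ of $M$.
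> 2. For $a,b\in M'$, say that $b$ *beats* $a$ if $\sum_{j,i}T_{a_j,b_j}(X_{j,i})\ge0$.
> 3. Return a minimizer over $M'$ of $s(a)=\sup\{\|a-b\|:b\text{ beats }a\}$.

One of any two candidates beats the other, so $\|a-b\|\le\max(s(a),s(b))$. The sublevel sets of $s$ at finite levels are therefore finite, and a minimizer exists.

> **Algorithm 2: Refined confidence sets**
>
> *Input:* all samples and a confidence level $\delta$.
>
> 1. Split each sample into two halves.
> 2. Run Algorithm 1 on the first halves, with $M$ the set of all $G$-equivalent families and $D=4d+1350K\kappa$. Let $\hat\theta$ be the first component of the output.
> 3. For each $k$, run Algorithm 1 on the second half of sample $k$, with $M=G\hat\theta$ and $D=270\kappa$. Call the output $\hat\theta_k$.
> 4. Return the balls with centers $\hat\theta_k$ and radii
> $$R_k=C\Big(\sqrt{\tfrac{d+K\kappa}{N}}+\sqrt{\tfrac{\kappa+\log(1/\delta)}{n_k}}\Big).$$

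## 4 The Statistical Benefit of Group Equivalence

Our main result shows that these confidence sets are optimal.

**Theorem 1 (Optimal radius).** *Let $\delta\le1/8$ and put*
$$\varepsilon_k=\sqrt{\frac dN}+\sqrt{\frac{\kappa(G)+\log(1/\delta)}{n_k}}.$$
*In all three models the following hold.*

1. *For each $k$, the ball returned by Algorithm 2 contains $\theta_k$ with probability at least $1-\delta$. In particular, $r_k(\delta)\le C\varepsilon_k$ whenever $n_k\le2N/K$.*
2. *For each $k$, $r_k(\delta)\ge c\min(\varepsilon_k,r_0)$. Here $r_0=\infty$ in the Gaussian model, $r_0=1$ in the discrete model, and $r_0=\frac14\inf_{v\ne0}|v|/\|v\|_\infty$ in the density model. In the discrete model the lower bound also holds for the $\ell_1$ distance.*

The condition $n_k\le2N/K$ holds for at least half of the indices, and for all of them when the sample sizes are equal. For these indices the optimal radius is of order $\varepsilon_k$ in the Gaussian model and $\min(1,\varepsilon_k)$ in the discrete model, for all values of the parameters. In the density model the bounds match once $\varepsilon_k\le r_0$.

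For discrete distributions the alignment dimension has a closed form. If $A\subset\mathcal X$ is a union of orbits, let $G^{\mathcal X\setminus A}$ be the permutation group that $G$ induces on $\mathcal X\setminus A$.

**Theorem 2 (Permutation groups).** *For every permutation group,*
$$\kappa(G)\asymp\kappa_0(G):=\min_{A\text{ a union of orbits}}\Big(|A|+\log\big|G^{\mathcal X\setminus A}\big|\Big).$$

**Remark 1 (Size of the gain).** Take equal sample sizes $n\ge d$ and a constant $\delta$. Individual confidence sets have radius of order $\sqrt{d/n}$, and equivalence multiplies this by a factor of order $\sqrt{1/K+\kappa/d}$. The full gain of $\sqrt K$ is therefore available up to $K\asymp d/\kappa$, and it saturates there.

A transitive group allows an unbounded gain exactly when $\log|G|=o(d)$. For $G=S_d$ there is no uniform gain beyond a constant factor. The dependence on the gaps of $q$ in the guarantees of [1] is thus unavoidable.

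Theorems 1 and 2 rest on the following result.

**Theorem 3 (One scale controls all scales).** *For every compact group $\{I\}\ne G\subset O(d)$:*

1. *Every orbit satisfies $\mathrm{dbl}(Gv)\le270\,\kappa(G)$.*
2. *The orbit of some unit vector contains at least $e^{\kappa(G)/8}$ points at mutual distances greater than $1/6$.*

Definition 2 involves alignment only to constant relative accuracy. Part 1 nevertheless controls balls that are arbitrarily small compared with $|v|$. We prove it by studying the bias of the posterior mean in a Gaussian channel.

**Remark 2 (Gaussian width).** Let $Z$ be a standard Gaussian vector. By (1), Dudley's bound and Sudakov's minoration, Theorem 3 gives
$$\kappa(G)\asymp\sup_{|u|=1}\Big(\mathbb E\sup_{g\in G}\langle gu,Z\rangle\Big)^2.\tag{2}$$

One might hope to avoid the cost $\kappa$ when only the canonical parameter is wanted. For the following groups this is impossible.

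**Theorem 4 (Threshold for pooling).** *There is a universal $c_0>0$ with the following property. Let $G$ be a transitive permutation group (discrete or Gaussian model) or an irreducible group (Gaussian model), with $\kappa\le c_0d$. Let all sample sizes equal $n$. Let $\varepsilon>0$, with $\varepsilon\le c_0/\sqrt{\log d}$ in the discrete model.*

*If an estimator satisfies $\mathbb P(\rho(\hat\theta,\theta)\le\varepsilon)\ge1/2$ for every $G$-equivalent family, then*
$$N\ge c\,\frac d{\varepsilon^2}\Big(1+\frac{\kappa}{n\varepsilon^2}\Big).$$
*Conversely, the estimator $\hat\theta$ of Algorithm 2 has this guarantee when $n\ge C\kappa/\varepsilon^2$ and $N\ge Cd/\varepsilon^2$.*

With known transformations, order $d/\varepsilon^2$ observations are needed. Theorem 4 says that this rate is lost once $n$ falls below order $\kappa/\varepsilon^2$. For cyclic shifts with Gaussian noise, [4] gives sharper information on both sides of the threshold.

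**Examples of alignment dimensions.** The following values are derived in Appendix E.

| Group and action | Order of $\kappa(G)$ |
|---|---|
| Any transitive permutation group | $\min(d,\log\lvert G\rvert)$ |
| Translations of a finite torus with $d$ points | $\log d$ |
| Renaming $m\ge3$ vertices, acting on edges | $m\log m$ |
| Permuting the rows of an $m\times r$ table | $m\min(r,\log m)$ |
| Any irreducible group | $\min\big(d,-\log\mu(\operatorname{tr}g\ge d/2)\big)$ |
| $SO(3)$ on spherical polynomials of degree at most $L$ | $\log(L+1)$ |
| $O(m)$ on $m\times r$ matrices | $m\min(m,r)$ |
| Time shifts, with a finite set $\Lambda$ of positive integer frequencies | largest size of a subset of $\Lambda$ with distinct subset sums |

**An application to reinforcement learning.** Consider a Markov decision process with $S$ states and a simulator. Suppose that the next-state distributions of $K$ state-action pairs are $G$-equivalent, and let $\varepsilon\le1$. By Theorem 1 and a union bound, all of them can be estimated to $\ell_1$ error $\varepsilon$, with probability $1-\delta$, from
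$$O\Big(\frac{S+K\big(\kappa+\log(K/\delta)\big)}{\varepsilon^2}\Big)$$
transitions. For uniform sampling and small $\varepsilon$ this is optimal, up to replacing $\log(K/\delta)$ by $\log(1/\delta)$.

For example, take a toroidal grid where each pair has its own unknown wind. The usual cost $KS$ becomes $S+K\log(KS/\delta)$, with no assumption on the shape of the common distribution.

**Near-equivalence.** Suppose only that $\theta_k\in\Theta$ and $|\theta_k-g_k\theta|\le\beta$ for all $k$. Lemma 4 below allows misspecification, so the proof of coverage goes through after adding $C\beta$ to each radius.

## 5 Conclusion

The alignment dimension measures the statistical cost of an unknown transformation, for any compact orthogonal group. It determines the optimal radius of confidence sets and the worst-case local entropy of orbits. For the groups of Theorem 4, it also determines when samples can be pooled without loss.

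Two questions remain open here. The first is to find the groups for which the optimal radius can be attained in polynomial time. The second is to find the optimal radius for a distribution that is sampled much more often than the average.

## Appendix A. Geometry of Orbits: Proofs

The pair $(\{0\},\mu)$ shows that $\kappa\le d$. To see that $\kappa\ge1/8$, it suffices to consider $W=\mathbb R^d$. Take a unit vector $w$ orthogonal to the fixed vectors of $G$. The function $\langle gw,w\rangle\in[-1,1]$ has mean $0$ under $\mu$ and mean at least $1/2$ under $\nu$. The total variation distance is therefore at least $1/4$, and Pinsker's inequality gives $\mathrm{KL}(\nu)\ge1/8$.

We use two known identities [14, 15]. Let $X$ be a bounded random vector, and let $Y_t=tX+\sqrt t\,Z$ with $Z$ an independent standard Gaussian vector. Put $\mathrm{mmse}(t)=\mathbb E|X-\mathbb E[X\mid Y_t]|^2$. Then
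$$I(X;Y_t)=\frac12\int_0^t\mathrm{mmse}(s)\,ds,\qquad \mathrm{mmse}'(t)=-\mathbb E\|\mathrm{Cov}(X\mid Y_t)\|_{\rm HS}^2.\tag{3}$$

### Proof of Theorem 3, part 1

Let $g\sim\mu$ and $X=gv$. We first prove that
$$t\cdot\mathrm{mmse}(t)\le8\kappa\qquad\text{for all $v$ and all $t>0$.}\tag{4}$$
Fix an admissible pair $(W,\nu)$ with $\mathrm{KL}(\nu)<\infty$, and assume for now that $v\in W$.

**Step 1: The normalized risk grows only through the bias.** Let $\phi_t(y)=\mathbb E[X\mid Y_t=y]$. The prior is invariant, so $\phi_t(hy)=h\phi_t(y)$ for $h\in G$. Consequently
$$\mathbb E[X-\phi_t(Y_t)\mid g]=g\,b_t,\qquad\text{where } b_t=v-\mathbb E\phi_t(tv+\sqrt tZ)\in W.$$
The Jacobian of $\phi_t$ at $y$ is $\mathrm{Cov}(X\mid Y_t=y)$. Conditionally on $g$, split the risk into squared bias and variance, and bound the variance by the Gaussian Poincaré inequality. Together with (3), this gives
$$\mathrm{mmse}(t)\le|b_t|^2+t\,\mathbb E\|\mathrm{Cov}(X\mid Y_t)\|^2_{\rm HS}=|b_t|^2-t\,\mathrm{mmse}'(t).$$
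In other words, $(t\cdot\mathrm{mmse}(t))'\le|b_t|^2$. Hence
$$t\cdot\mathrm{mmse}(t)\le\int_0^t|b_s|^2\,ds.\tag{5}$$

**Step 2: A coarse alignment corrects the bias at every noise level.** Draw $a\sim\nu$ independently and reveal $U=ga$. Then $U\sim\mu$ and $I(g;U)=\mathrm{KL}(\nu)$. By admissibility,
$$\mathbb E\langle X-\phi_t(Y_t),\,Ub_t\rangle=\mathbb E\langle gb_t,\,gab_t\rangle\ge|b_t|^2/2.$$
The estimator $\phi_t(Y_t)+Ub_t/2$ therefore has risk at most $\mathrm{mmse}(t)-|b_t|^2/2+|b_t|^2/4$. Writing $\mathrm{mmse}(t\mid U)$ for the optimal risk given $(Y_t,U)$, we obtain
$$|b_t|^2\le4\big(\mathrm{mmse}(t)-\mathrm{mmse}(t\mid U)\big).\tag{6}$$

**Step 3: The total value of $U$ is bounded.** We integrate the effect of the side information, in the spirit of [16]. Combine (5) and (6), and apply (3) both unconditionally and conditionally on $U$:
$$t\cdot\mathrm{mmse}(t)\le8\big(I(X;Y_t)-I(X;Y_t\mid U)\big)=8\,I(U;Y_t)\le8\,\mathrm{KL}(\nu).$$
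The equality holds because $U$ and $Y_t$ are independent given $X$. The last inequality is data processing.

For general $v$, apply this bound to the component of $X$ in $W$. Estimate the component in $W^\perp$ by the projection of $Y_t/t$, which has risk $\operatorname{codim}W/t$. Taking the infimum over $(W,\nu)$ proves (4).

**Step 4: From risk to packing.** By equivariance, the risk of $\phi_t$ is the same at every point of $Gv$. It is thus at most $8\kappa/t$ at each of them.

Take $L$ points of $Gv$ in a ball of radius $r$, at mutual distances at least $r/2$, and set $t=256\kappa/r^2$. By Markov's inequality, rounding $\phi_t(Y_t)$ to the nearest of these points identifies each of them with probability at least $1/2$. Under the uniform prior on the $L$ points, the mutual information is at most $tr^2/2=128\kappa$. Fano's inequality and $\kappa\ge1/8$ give
$$\log L\le256\kappa+\log4\le270\kappa.\qquad\square$$

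### A variational lemma

Let $\mathbb R^d=\bigoplus_iV_i$ be an orthogonal decomposition into invariant subspaces. Put $d_i=\dim V_i$ and
$$m_i(\nu)=\frac1{d_i}\int\operatorname{tr}(g|_{V_i})\,d\nu,\qquad \ell_i(g)=d_i-\operatorname{tr}(g|_{V_i})\ge0.$$
Call $\nu$ *symmetric* if it is invariant under conjugation and inversion. Averaging any $\nu$ over these operations preserves each $m_i$ and does not increase $\mathrm{KL}$.

If $\nu$ is symmetric, then $\int g\,d\nu$ is self-adjoint and commutes with $G$. It therefore equals $m_i(\nu)I$ on $V_i$ whenever $V_i$ is irreducible.

**Lemma 1.** *Let $\eta\in(0,1)$. There are weights $t_i\in[0,1]$ and a symmetric $\nu$ such that, with $\tau=\sum_it_id_i$:*

- *(a) $\int\exp(-\sum_it_i\ell_i)\,d\mu\le e^{-\eta\tau}$;*
- *(b) $\mathrm{KL}(\nu)\le\tau$;*
- *(c) $m_i(\nu)\ge1-\eta$ whenever $t_i<1$, and the remaining $V_i$ have total dimension at most $\tau$.*

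**Proof.** Let $\mathcal Z(t)$ be the integral in (a), and let $t$ maximize $-\log\mathcal Z(t)-\eta\sum_it_id_i$ over the cube. Comparison with $t=0$ gives (a).

Let $\nu$ have density $\exp(-\sum_it_i\ell_i)/\mathcal Z(t)$. This measure is symmetric. If $t_i<1$, the partial derivative $\int\ell_i\,d\nu-\eta d_i$ is nonpositive, which gives (c).

Finally, Jensen's inequality gives
$$\mathrm{KL}(\nu)\le-\log\mathcal Z(t)\le\sum_it_i\int\ell_i\,d\mu\le\tau,$$
where the last step uses that $\int g\,d\mu$ is an orthogonal projection. $\square$

### Proof of Theorem 3, part 2

Apply Lemma 1 with irreducible $V_i$ and $\eta=1/2$. The pair $(\bigoplus_{t_i<1}V_i,\nu)$ is admissible, so $\kappa\le2\tau$.

Let $\Sigma$ act as $t_iI$ on $V_i$, and let $v=\Sigma^{1/2}Z$. Then $|gv-v|^2$ is a quadratic form in $Z$ with eigenvalues $\lambda_j\in[0,4]$ and trace $2\sum_it_i\ell_i(g)$. Since $1+14\lambda\ge e^\lambda$ on $[0,4]$,
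$$\mathbb E\,e^{-7|gv-v|^2}=\prod_j(1+14\lambda_j)^{-1/2}\le\exp\Big(-\sum_it_i\ell_i(g)\Big).$$
So $F(v)=\int e^{-7|gv-v|^2}d\mu$ satisfies $\mathbb EF(v)\le e^{-\tau/2}$. Also $\mathbb E|v|^2=\tau$. By Jensen's inequality, some $v$ satisfies
$$\log F(v)+|v|^2/4\le-\tau/4.$$
This $v$ is nonzero because $F(0)=1$. Markov's inequality now yields
$$\mu\big(|gv-v|\le|v|/6\big)\le e^{7|v|^2/36}F(v)\le e^{-\tau/4}\le e^{-\kappa/8}.$$
Take a maximal subset of $Gv$ with mutual distances greater than $|v|/6$. The balls of radius $|v|/6$ around its points cover the orbit, and each has invariant measure at most $e^{-\kappa/8}$. The subset therefore has at least $e^{\kappa/8}$ points. Rescale $v$ to conclude. $\square$

## Appendix B. Permutation Groups: Proofs

**Lemma 2.** *Let $\nu$ be a probability measure on a finite permutation group $H$, with $\nu(gx\neq x)\le1/20$ for every point $x$. Then its divergence from the uniform measure is at least $\frac12\log|H|$.*

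**Proof.** Choose points $x_1,x_2,\dots$ so that $x_j$ has an orbit of size $s_j\ge2$ under the pointwise stabilizer of $x_1,\dots,x_{j-1}$. Stop when the stabilizer is trivial. Then $|H|=\prod_js_j$, and the images $gx_j$ determine $g$.

Given the earlier images, $gx_j$ has at most $s_j$ possible values. By first revealing whether $gx_j=x_j$, we bound its conditional entropy by
$$h(1/20)+\tfrac1{20}\log s_j\le\tfrac12\log s_j,$$
where $h$ is the binary entropy and $h(1/20)<0.2$. So the entropy of $\nu$ is at most $\frac12\log|H|$. $\square$

**Lemma 3.** *Let $G\ne\{I\}$ be a permutation group of $\mathcal X$. There are an invariant probability measure $w$ on $\mathcal X$, a function $f:\mathcal X\to\{\pm1\}$, and at least $\max(2,e^{\kappa_0/960})$ functions of the form $f\circ g$, any two of which differ on a set of $w$-measure greater than $1/320$.*

**Proof.**

**Step 1: Weights.** Apply Lemma 1 with $\eta=1/20$, taking for the $V_i$ the coordinate subspaces of the orbits. Then $\ell_i(g)$ counts the points of orbit $i$ moved by $g$. Let $A$ be the union of the orbits with $t_i=1$, so that $|A|\le\tau$.

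Since $\nu$ is symmetric, $\nu(gx\ne x)$ is constant on each orbit. By (c), it is at most $1/20$ outside $A$. Lemma 2 and data processing give $\log|G^{\mathcal X\setminus A}|\le2\,\mathrm{KL}(\nu)\le2\tau$. Hence $0<\kappa_0\le3\tau$.

Write $t_x=t_i$ for $x$ in orbit $i$, and put $w(x)=t_x/\tau$.

**Step 2: Signs.** Draw $f$ uniformly at random, and let $\Delta_f(g)=\sum_xt_x\mathbf 1\{f(gx)\ne f(x)\}$. On a cycle of $g$ of length $l\ge2$, any $l-1\ge l/2$ of these indicators are independent fair bits. Different cycles are independent, and $t_x$ is constant on each cycle. Since $(1+e^{-t})/2\le e^{-t/4}$ on $[0,1]$,
$$\mathbb E_f\int e^{-\Delta_f}d\mu\le\int\exp\Big(-\frac18\sum_it_i\ell_i\Big)d\mu\le e^{-\tau/160}.$$
The last step uses (a) and Jensen's inequality.

By Markov's inequality, some $f$ satisfies $\mu(\Delta_f\le\tau/320)\le e^{-\tau/320}$. As in Appendix A, a maximal separated subset of the orbit of $f$ has at least $e^{\tau/320}>1$ elements. $\square$

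### Proof of Theorem 2

Given $A$, take $W=\mathbb R^{\mathcal X\setminus A}$, and let $\nu$ be uniform on the elements that fix $\mathcal X\setminus A$ pointwise. This shows $\kappa\le\kappa_0$.

Conversely, by Lemma 3, the orbit of the unit vector $\sqrt w\,f$ contains at least $e^{\kappa_0/960}$ points at mutual distances greater than $1/\sqrt{80}>1/16$. By Theorem 3 and (1), this orbit is covered by $e^{1350\kappa}$ balls of radius $1/32$. Hence $\kappa_0\lesssim\kappa$. $\square$

## Appendix C. Benefits of Group Equivalence: Proofs

The next lemma is a version of Birgé's bound [9]. We include its proof for completeness.

**Lemma 4.** *Suppose that $\mathrm{dbl}(M)\le D$ in the norm of Algorithm 1. For any true parameter $\vartheta\in\Theta^J$, with probability at least $1-\delta$ the output $\hat a$ satisfies*
$$\|\hat a-\vartheta\|\le C\Big(\operatorname{dist}(\vartheta,M)+\sqrt{D+\log(1/\delta)}\Big).$$

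**Proof.**

**Step 1: One comparison.** We claim that for $a,b,\theta\in\Theta$,
$$\log\mathbb E_\theta\,e^{T_{a,b}/16}\le\frac{9|\theta-a|^2-|a-b|^2}{128}.\tag{7}$$
Write $T=T_{a,b}$, $x=|a-b|$ and $y=|\theta-a|$.

In the Gaussian model, the left side is at most $xy/32-x^2/64+x^2/2048$. The claim follows from $xy/32\le x^2/256+y^2/16$.

In the other models, put $m=(a+b)/2$ and $z=\theta-m$. We have $|T|\le1$, $Tm=(b-a)/2$ and $\int Tm^2=0$. Therefore
$$\mathbb E_\theta T\le\langle b-a,z\rangle+|z|^2=y^2-\frac{x^2}4,\qquad\mathbb E_\theta T^2\le\Big(\frac x2+|z|\Big)^2\le2x^2+2y^2.$$
The claim follows from $e^u\le1+u+u^2$ for $|u|\le1$.

**Step 2: All comparisons.** Put $\eta=\sqrt D$. Choose $a\in M'$ with $\beta:=\|a-\vartheta\|\le\operatorname{dist}(\vartheta,M)+\eta$. By (7), a candidate $b$ with $\|a-b\|\ge5\beta$ beats $a$ with probability at most $e^{-\|a-b\|^2/200}$.

By (1), a ball of radius $R\ge\eta$ contains at most $\exp\big(D(2+\log_2(R/\eta))\big)\le e^{2\eta R}$ points of $M'$. Take $R=5\beta+1600\sqrt{D+\log(1/\delta)}$ and sum over dyadic shells around $a$:
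$$\mathbb P(s(a)>R)\le\sum_{j\ge0}\exp\Big(4\eta\,2^jR-\frac{4^jR^2}{200}\Big)\le\sum_{j\ge0}e^{-4^jR^2/400}\le\delta.$$
Finally, $\|\hat a-a\|\le\max(s(\hat a),s(a))=s(a)$. $\square$

### Proof of Theorem 1

**Step 1: Dimension of the set of equivalent families.** Let $M$ be this set, with the norm $\|a\|^2=\sum_kn'_k|a_k|^2$, where $n_k'=\lceil n_k/2\rceil$. Put $N'=\sum_kn_k'$.

The group $G^K$ acts orthogonally for this norm. Products of admissible pairs show that $\kappa(G^K)\le K\kappa$. By Theorem 3, every $G^K$-orbit has doubling exponent at most $270K\kappa$.

Consider a ball of radius $r$ that contains $a=(h_k\theta)_k\in M$, and let $b=(g_k\theta')_k\in M$ lie in the same ball. Some index $k$ has $|g_k\theta'-h_k\theta|\le2r/\sqrt{N'}$. So $b$ lies on the $G^K$-orbit of $(\theta'',\dots,\theta'')$, where $\theta''=h_k^{-1}g_k\theta'$ is within $2r/\sqrt{N'}$ of $\theta$.

The possible values of $\theta''$ are covered by $41^d$ balls of radius $r/(10\sqrt{N'})$. Hence $b$ is within $r/10$ of a point that lies on one of $41^d$ fixed orbits and is within $3r$ of $a$. By (1), each of these pieces of orbit is covered by $e^{1350K\kappa}$ balls of radius $3r/32$.

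The part of $M$ in our ball is thus covered by $41^de^{1350K\kappa}$ balls of radius $r/5$. Each of them contains at most one point of an $r/2$-separated set. Therefore $\mathrm{dbl}(M)\le4d+1350K\kappa$.

**Step 2: Coverage.** By Lemma 4, with probability at least $1-\delta/2$,
$$N'\rho(\hat\theta,\theta)^2\le\|\hat a-(\theta_k)_k\|^2\lesssim d+K\kappa+\log(2/\delta).\tag{8}$$
Condition on the first halves. We have $\min_g|\theta_k-g\hat\theta|=\rho(\hat\theta,\theta)$ and $\mathrm{dbl}(G\hat\theta)\le270\kappa$. A second application of Lemma 4 gives, with probability at least $1-\delta/2$,
$$|\hat\theta_k-\theta_k|\lesssim\rho(\hat\theta,\theta)+\sqrt{(\kappa+\log(2/\delta))/n_k}.$$
Since $n_k\le N$, this proves part 1.

**Step 3: A testing bound.** Suppose that $L\ge2$ hypotheses have pairwise divergences at most $\frac18(\log L+\log(1/\delta))$. Then every test errs with probability greater than $\delta$ under some hypothesis. Indeed, by standard inequalities [17, Chapter 2]:

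- if $L\le1/\delta$, the Bretagnolle–Huber inequality gives an error of at least $\delta^{1/4}/4>\delta$;
- if $L>1/\delta\ge8$, Fano's inequality gives an error of at least $1-\frac14-\frac13>\delta$.

For such hypotheses, $r_k(\delta)$ is at least half the minimal distance between the values of $\theta_k$.

**Step 4: Gaussian and density models.** In the Gaussian model, put $V_0=\mathbb R^d$ and $\theta(v)=v$. In the density model, let $V_0$ be the orthogonal complement of the constants, and put $\theta(v)=\sqrt{1-|v|^2}+v$ for $v\in V_0$ with $|v|\le r_0$. This function takes values in $[1/2,2]$.

In both cases $\dim V_0\ge d/2$ and $\theta(gv)=g\theta(v)$. Moreover,
$$|\theta(v)-\theta(v')|\ge|v-v'|,\qquad\mathrm{KL}(P_{\theta(v)}\|P_{\theta(v')})\le C|v-v'|^2.$$
In the density model, the second bound follows from $\mathrm{KL}\le\chi^2$.

Let $u$ be the projection onto $V_0$ of the vector in part 2 of Theorem 3. The projection does not change distances within the orbit. Set $\theta_j=\theta(\alpha u)$ for $j\neq k$, and let $\theta_k=\theta(\alpha gu)$ range over the separated points. This gives at least $\max(2,e^{\kappa/8})$ hypotheses, with separation $\alpha/6$ and divergences at most $Cn_k\alpha^2$. Step 3 applies with
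$$\alpha=c\min\Big(r_0,\sqrt{(\kappa+\log(1/\delta))/n_k}\Big).$$

Next, let all $\theta_j$ equal $\theta(v)$. Here $v$ ranges over an $\alpha/2$-separated subset of the ball of radius $\alpha$ in $V_0$, with at least $2^{\dim V_0}$ points. The divergences are at most $CN\alpha^2$, so Step 3 applies with $\alpha=c\min(r_0,\sqrt{d/N})$. The larger of the two bounds proves part 2 for these models.

**Step 5: Discrete model.** Take $w$ and $f$ from Lemma 3, and let $\bar f=\sum_xw(x)f(x)$. For $\alpha\le1/4$, the distributions
$$p_g(x)=w(x)\big(1+\alpha(f(gx)-\bar f)\big)$$
are $G$-equivalent and have pairwise divergences at most $8\alpha^2$. At least $\max(2,e^{\kappa/960})$ of them are $\alpha/160$-separated in $\ell_1$. Use them for sample $k$, keeping the other distributions equal to $p_I$.

For the term $\sqrt{d/N}$, let all $K$ distributions be equal. Pair up the symbols and give each pair the masses $(1\pm\alpha)/d$ in either order; a leftover symbol receives $1/d$. The Varshamov–Gilbert bound gives at least $\max(2,e^{cd})$ such distributions that are $c\alpha$-separated in $\ell_1$, with divergences at most $C\alpha^2$ per observation.

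Choosing $\alpha$ as in Step 4, with $r_0=1$, proves the bound in $\ell_1$. The Hellinger bound follows. $\square$

## Appendix D. The Threshold for Pooling: Proofs

In this appendix the $V_i$ are irreducible. We use the following form of Fano's inequality, valid for probability measures $P,Q$ and any event $E$:
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2.\tag{9}$$

**Lemma 5 (Combining weak alignments).** *Given $\nu_1,\dots,\nu_J$, put $S_i=\sum_jm_i(\nu_j)^2$. There is a symmetric $\nu$ with $\mathrm{KL}(\nu)\le\sum_j\mathrm{KL}(\nu_j)$ and $m_i(\nu)\ge S_i/(1+S_i)$ for all $i$.*

**Proof.** We may assume that each $\nu_j$ is symmetric. Draw $g\sim\mu$ and $a_j\sim\nu_j$ independently, and put $U=(ga_j)_j$. Let $g'$ be a conditionally independent copy of $g$ given $U$, and let $\nu$ be the law of $g^{-1}g'$.

The law of $(g,g')$ is invariant under simultaneous left multiplication, so $g$ is independent of $g^{-1}g'$. The components of $U$ are independent given $g$. Hence
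$$\mathrm{KL}(\nu)=I(g;g')\le I(g;U)\le\sum_j\mathrm{KL}(\nu_j).$$

For a unit vector $w\in V_i$, put $\xi=\sum_jm_i(\nu_j)\,ga_jw$, which is a function of $U$. Then $\mathbb E\langle gw,\xi\rangle=S_i$ and $\mathbb E|\xi|^2\le S_i+S_i^2$. By Cauchy–Schwarz,
$$\mathbb E\langle w,g^{-1}g'w\rangle=\mathbb E\big|\mathbb E[gw\mid U]\big|^2\ge\frac{S_i}{1+S_i}.$$
Average over an orthonormal basis of $V_i$, and symmetrize $\nu$. $\square$

The next lemma extracts a large subspace whose character is sub-Gaussian. It is analogous to extraction arguments for Sidon sets [11].

**Lemma 6.** *Let $G$ be irreducible or a transitive permutation group. There is an invariant subspace $V'$ of dimension $d'\ge d/40$, orthogonal to the fixed vectors, whose character $\chi(g)=\operatorname{tr}(g|_{V'})$ satisfies*
$$\log\int e^{s\chi/d'}d\mu\le800\,s^2/\kappa\qquad\text{for all }s\ge0.$$

**Proof.** First note that for symmetric $\nu$,
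$$\int\operatorname{tr}g\,d\nu\ge0.95\,d\quad\Longrightarrow\quad\mathrm{KL}(\nu)\ge\kappa/2.\tag{10}$$
If $G$ is irreducible, this holds because $(\mathbb R^d,\nu)$ is admissible. If $G$ is transitive, it follows from Lemma 2 and $\kappa\le\log|G|$.

We build a list of measures, starting from the empty list with every index $i$ *active*. Suppose that some $\nu$ violates
$$\sum_{i\text{ active}}d_i\,m_i(\nu)^2\le\frac{80d}{\kappa}\,\mathrm{KL}(\nu).\tag{11}$$
Append copies of $\nu$ to the list until some active index reaches $S_i\ge39$, with $S_i$ as in Lemma 5. Deactivate all such indices, and repeat. The process stops after finitely many rounds, and then (11) holds for every $\nu$.

Each $S_i$ grows by at most $40$ while $i$ is active. Summing the violated inequalities shows that the total divergence of the list is less than $\kappa/2$. Lemma 5 therefore gives a symmetric measure with divergence less than $\kappa/2$, with all $m_i\ge0$, and with $m_i\ge39/40$ on the inactive indices. Since $(39/40)^2>0.95$, (10) shows that the inactive subspaces have total dimension less than $39d/40$.

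Let $V'$ be the sum of the active subspaces. Taking $\nu=\mu$ in (11) shows that $G$ acts nontrivially on each of them, so $V'$ is orthogonal to the fixed vectors. For any $\nu$, Cauchy–Schwarz and (11) give
$$\frac1{d'}\int\chi\,d\nu\le\sqrt{3200\,\mathrm{KL}(\nu)/\kappa}.$$
The claim follows from the variational formula $\log\int e^\psi d\mu=\sup_\nu\big(\int\psi\,d\nu-\mathrm{KL}(\nu)\big)$. $\square$

### Proof of Theorem 4

The upper bound is (8). For the lower bound we control the information carried by one sample, as is done in [4] for cyclic shifts.

**Step 1: The prior.** Put $\alpha=384\varepsilon$. Let $v$ be a centered Gaussian vector in $V'$ with covariance $(\alpha^2/d')I$.

In the Gaussian model, set $\theta(v)=v$ and let $E$ be the sure event. In the discrete model, let $E=\{\sqrt d\,\|v\|_\infty\le1\}$, and on $E$ set
$$P_{\theta(v)}(x)=\frac{1+\sqrt d\,v(x)}d.$$
These masses sum to one because $V'$ is orthogonal to the constants. Each $\sqrt d\,v(x)$ has variance at most $40\alpha^2$, so $\mathbb P(E)\ge1/2$ if $c_0$ is small.

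In both models, $\theta(gv)=g\theta(v)$ and $|\theta(v)-\theta(v')|\ge|v-v'|/3$ on $E$. Our prior is the law of $v$ conditioned on $E$, with the $g_k$ drawn independently from $\mu$.

**Step 2: Information.** Let $Q_v=\int P_{g\theta(v)}^{\otimes n}\,d\mu$ be the law of one sample given $v$. The second moment of $dQ_v/dQ_0$ under $Q_0$ equals $\int e^{n\langle v,gv\rangle}d\mu$ in the Gaussian model. It equals $\int(1+\langle v,gv\rangle)^nd\mu$ in the discrete model, where the base is nonnegative. In both cases,
$$\mathrm{KL}(Q_v\|Q_0)\le\Psi(v):=\log\int e^{n\langle v,gv\rangle}d\mu.$$
For every $v$ we have $0\le\Psi(v)\le n|v|^2$. Hence the mutual information between $v$ and all the data is at most $2K\,\mathbb E\Psi(v)$, where the expectation is now unconditioned.

Put $s=n\alpha^2$, so that $\mathbb E\Psi\le s$. Suppose that $s\le d'/4$. Diagonalize the symmetric part of $g|_{V'}$ and use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. This gives
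$$\mathbb E\,e^{n\langle v,gv\rangle}\le\exp\big(s\chi(g)/d'+2s^2/d'\big).$$
By Jensen's inequality, Lemma 6 and $d'\ge\kappa/40$, we get $\mathbb E\Psi\le Cs^2/\kappa$. If $s>d'/4$, the same bound follows from $\mathbb E\Psi\le s$. Therefore
$$I(v;\text{data})\le CK\min(s,s^2/\kappa).\tag{12}$$

**Step 3: No fixed answer is likely.** Fix a value of $\hat\theta$, and suppose that it is $\varepsilon$-accurate for some $v_0$ in the support of the prior. Any other $v$ for which it is $\varepsilon$-accurate lies within $6\varepsilon=\alpha/64$ of $Gv_0$.

By Gaussian concentration, $\mathbb P(|v|>3\alpha)\le e^{-2d'}$. By Theorem 3 and (1), the part of $Gv_0$ within $4\alpha$ of the origin is covered by $e^{2160\kappa}$ balls of radius $\alpha/64$. Bounding the Gaussian density by its maximum shows that any ball of radius $\alpha/32$ has probability at most $(\sqrt e/32)^{d'}$.

The prior probability that the fixed value is $\varepsilon$-accurate is therefore at most
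$$2\Big(e^{-2d'}+e^{2160\kappa}\big(\sqrt e/32\big)^{d'}\Big)\le e^{-d'}.$$
The last inequality holds for small $c_0$, because $1/8\le\kappa\le40c_0d'$.

**Step 4: Conclusion.** Apply (9) to the joint law of $(v,\hat\theta)$ and the product of its marginals. Success with probability $1/2$ requires
$$I(v;\text{data})\ge d'/2-\log2\ge d'/4.$$
By (12), $K\gtrsim d\max(1/s,\kappa/s^2)$. Multiply by $n$ and substitute $s=n(384\varepsilon)^2$. $\square$

## Appendix E. Examples of Alignment Dimensions

The first four rows of the table follow from Theorem 2. Below, additive constants are absorbed using $\kappa\ge1/8$.

**Irreducible groups.** Let $B=\{\operatorname{tr}g\ge d/2\}$. The measure $\mu(\cdot\mid B)$ is symmetric and is admissible with $W=\mathbb R^d$. Hence $\kappa\le\min(d,-\log\mu(B))$.

Conversely, the only invariant subspaces are $\{0\}$, which costs $d$, and $\mathbb R^d$. If $(\mathbb R^d,\nu)$ is admissible, apply Lemma 5 to twelve copies of $\nu$. The resulting measure has mean trace at least $3d/4$, so it gives $B$ mass at least $1/2$. By (9), $12\,\mathrm{KL}(\nu)\ge-\frac12\log\mu(B)-\log2$.

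**Rotations of the sphere.** Rotations by an angle at most $\varphi\le\pi$ have Haar measure of order $\varphi^3$. Those with angle at most $1/L$ satisfy $\langle gw,w\rangle\ge\cos(1)|w|^2$ on polynomials of degree at most $L$. This gives $\kappa\lesssim\log(L+1)$.

Conversely, an invariant $W$ either has codimension at least $2L+1$ or contains the spherical harmonics of degree $L$. In the second case, the normalized character
$$\frac{\sin((2L+1)\varphi/2)}{(2L+1)\sin(\varphi/2)}$$
has $\nu$-mean at least $1/2$. It is then at least $1/4$ with $\nu$-probability at least $1/3$. On that event $\varphi\le C/L$, and (9) gives the lower bound.

**Rotations of matrices.** By a volume argument, the set $\{g\in O(m):\|g-I\|_{\rm op}\le1\}$ has measure at least $3^{-m^2}$. On this set $\langle gw,w\rangle\ge|w|^2/2$. Hence $\kappa\lesssim\min(m^2,mr)$.

Conversely, a nonzero invariant $W$ contains a copy of $\mathbb R^m$. Admissibility then forces the trace of $g\in O(m)$ to have $\nu$-mean at least $m/2$. Under $\mu$ this trace is centered and sub-Gaussian with a universal constant, so $\mathrm{KL}(\nu)\gtrsim m^2$.

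**Time shifts.** Let $q(\Lambda)$ be the largest size of a subset of $\Lambda$ with distinct subset sums. Rodríguez-Piazza's theorem [12, Theorem 3.4] states that, for independent standard complex Gaussian variables $Z_j$,
$$\sup_{\sum_j|u_j|^2=1}\Big(\mathbb E\sup_{t}\Big|\sum_{j\in\Lambda}Z_ju_je^{ijt}\Big|\Big)^2\asymp q(\Lambda).$$
The sum is invariant in law under multiplication by a phase, and its real part has mean zero in $t$. Replacing the modulus by the real part therefore changes the expectation by at most a factor of $4$. By (2), $\kappa\asymp q(\Lambda)$.
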